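# A Short Convergence Proof for Average-Reward Off-Policy Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the almost sure convergence of Differential Gradient $Q$ Evaluation, established by Zhang, Wan, Sutton and Whiteson (2021) for average-reward MDPs with linear function approximation. Their proof locates the eigenvalues of the mean update matrix $G$ and then invokes the stability and convergence theorems of the ODE method. We instead measure the error $z$ by $\|z\|^2+\|Gz\|^2$, a function borrowed from continuous-time saddle-point dynamics (Cherukuri et al., 2018). A one-line identity shows that its drift is strictly negative, and a stopping argument completes the proof. No eigenvalue, differential equation or probabilistic limit theorem is involved. We recover the convergence theorems for both algorithms in full, under slightly weaker assumptions.

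## 1. Introduction

Policy evaluation in an average-reward Markov Decision Process (MDP) asks for two quantities: the *reward rate* of a policy and its *differential value function*. With off-policy data and linear features, the natural temporal difference (TD) update for these quantities may diverge. Zhang et al. (2021) resolved this with two Gradient TD algorithms, Diff-GQ1 and Diff-GQ2. Their main theorem says that Diff-GQ1 converges almost surely to the minimizer of a regularized projected Bellman error. A companion theorem covers Diff-GQ2.

The obstacle to a direct proof is that the mean update does not always point toward the solution. Diff-GQ1 does not regularize its reward rate estimate, so an error in that coordinate alone produces no first-order decrease in Euclidean distance. Zhang et al. (2021), following Sutton et al. (2009), therefore show that the mean update matrix $G$ is Hurwitz, meaning that all its eigenvalues have negative real parts. Boundedness and convergence of the iterates are then imported from the ODE method (Borkar & Meyn, 2000; Borkar, 2009). Martingale treatments of stochastic approximation are lighter (Vidyasagar, 2022; Nguyen et al., 2026), but they take stability as an input and need a converse Lyapunov theorem to turn it into a norm.

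In this paper, we write the norm down. If the Euclidean drift misses an error $z$, it detects the velocity $Gz$. Hence $\|z\|^2+\|Gz\|^2$ has strictly negative drift. Adding squared distance and squared velocity is an idea of Cherukuri et al. (2018), who studied deterministic Lagrangian flows. Our contribution is to carry it over to noisy, partially regularized updates, where *it replaces both the spectral analysis and the stochastic approximation theory*.

The complete proof of the main theorem consists of Section 3 and a few lines of verification in Section 4. It relies on no cited result.

## 2. Background

Vectors are columns, and $(\nu;u)$ stacks $\nu$ on top of $u$. Positive definite and semidefinite matrices are symmetric. We write $\|\cdot\|$ for the Euclidean norm and $\|z\|_M^2\doteq z^\top Mz$.

The MDP has finite state and action spaces, a reward function $r$ and a transition kernel $p$. A target policy $\pi$ induces the matrix $P_\pi((s,a),(s',a'))\doteq p(s'|s,a)\pi(a'|s')$. Each state-action pair has a feature vector $x(s,a)\in\mathbb R^K$, and these vectors are the rows of a matrix $X$.

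**Assumption 2.1.** The samples $(s_k,a_k,R_k,s_k',a_k')$ are i.i.d., with $(s_k,a_k)\sim d_\mu$, $R_k=r(s_k,a_k)$, $s_k'\sim p(\cdot|s_k,a_k)$ and $a_k'\sim\pi(\cdot|s_k')$. Every entry of $d_\mu$ is positive.

Put $D\doteq\operatorname{diag}(d_\mu)$, $x_k\doteq x(s_k,a_k)$ and $x_k'\doteq x(s_k',a_k')$. The agent estimates the reward rate by a scalar $\hat r$ and the differential values by $Xw$. The pair $(\hat r,w)$ is a *TD fixed point* if the error $\delta\doteq R_k-\hat r+(x_k'-x_k)^\top w$ satisfies
$$\mathbb E[\delta]=0,\qquad \mathbb E[\delta x_k]=0. \tag{1}$$

**Assumption 2.2.** The stepsizes $\alpha_k$ are positive and deterministic, with $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.

Zhang et al. (2021) also assume that the stepsizes are nonincreasing and that $\pi$ induces a unichain. We need neither condition. Initial iterates are arbitrary and fixed. By conditioning, the almost sure statements extend to random initial iterates independent of the samples.

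## 3. Stochastic Primal-Dual Updates

Both algorithms are built on the recursion
$$
\begin{aligned}
\nu_{k+1}&=\nu_k+\alpha_k(\hat A_ku_k+\hat b_k-\hat C_k\nu_k),\\
u_{k+1}&=u_k-\alpha_k(\hat A_k^\top\nu_k+Bu_k),
\end{aligned}\tag{2}
$$
where $B$ is a fixed matrix and the triples $(\hat A_k,\hat b_k,\hat C_k)$ are bounded and i.i.d. with mean $(A,b,C)$. The mean update direction at $\kappa=(\nu;u)$ is $G\kappa+h$, where
$$G\doteq\begin{bmatrix}-C&A\\-A^\top&-B\end{bmatrix},\qquad h\doteq\begin{bmatrix}b\\0\end{bmatrix}.$$

**Assumption 3.1.** $C$ is positive definite, $B$ is positive semidefinite, and $Au=Bu=0$ only for $u=0$.

For $z=(\nu;u)$, the terms of $z^\top Gz$ containing $A$ cancel, leaving
$$Q(z)\doteq-z^\top Gz=\nu^\top C\nu+u^\top Bu\ge0.$$
This quantity is the rate at which the mean update decreases $\frac12\|z\|^2$. The smallest instance shows both why it is insufficient and how to repair it.

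**Example 1** (The undamped reward rate). Diff-GQ1 with no features has $A=-1$, $B=0$ and $C=1$, and $u$ is its reward rate coordinate. Here $Q(z)=\nu^2$ does not involve $u$. However, $Q(Gz)=(\nu+u)^2$, so $Q(z)+Q(Gz)>0$ for all $z\ne0$.

**Lemma 1.** *Under Assumption 3.1, the positive definite matrix $P\doteq I+G^\top G$ satisfies $z^\top PGz<0$ for all $z\neq0$.*

*Proof.* We have
$$z^\top PGz=z^\top Gz+(Gz)^\top G(Gz)=-Q(z)-Q(Gz)\le0. \tag{3}$$
Suppose equality holds at $z=(\nu;u)$. Then $Q(z)=0$ gives $\nu=0$ and $Bu=0$. Thus $Gz=(Au;0)$, and $Q(Gz)=0$ gives $Au=0$. By Assumption 3.1, $u=0$. ∎

Next we handle the noise. The argument is classical: it combines the compensation used by Robbins & Siegmund (1971) with the maximal inequality of Ville (1939). We give it in full.

**Lemma 2.** *Let $\kappa_{k+1}=\kappa_k+\alpha_k(G_k\kappa_k+h_k)$, where the pairs $(G_k,h_k)$ are bounded and i.i.d. with some mean $(G,h)$, and let Assumption 2.2 hold. Suppose that $G\kappa^*+h=0$ and that a positive definite $P$ satisfies $z^\top PGz<0$ for all $z\ne0$. Then $\kappa_k\to\kappa^*$ in mean square and almost surely.*

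*Proof.* Put $z_k\doteq\kappa_k-\kappa^*$, $V_k\doteq\|z_k\|_P^2$ and $g_k\doteq G_k\kappa_k+h_k$. Let $\mathbb E_k$ denote expectation given the pairs with index less than $k$. Then $\mathbb E_kg_k=Gz_k$. Since the pairs are bounded, each $V_k$ is integrable and $\|g_k\|_P^2\le L(1+V_k)$ for a constant $L$. Compactness of the unit sphere gives $c>0$ with $z^\top PGz\le-c\|z\|_P^2$ for all $z$. Expanding $\|z_k+\alpha_kg_k\|_P^2$ yields
$$\mathbb E_kV_{k+1}\le V_k-2c\alpha_kV_k+L\alpha_k^2(1+V_k).$$
Choose $k_0$ such that $L\alpha_k\le c$ for $k\ge k_0$, and set $W_k\doteq V_k+L\sum_{j\ge k}\alpha_j^2$. Then
$$\mathbb E_kW_{k+1}\le W_k-c\alpha_kV_k\qquad(k\ge k_0). \tag{4}$$

By (4), $\mathbb EW_k$ is nonincreasing from $k_0$ on, and $\sum_k\alpha_k\mathbb EV_k<\infty$. Since $\sum_k\alpha_k=\infty$, we get $\liminf_k\mathbb EV_k=0$. As $\mathbb EW_k-\mathbb EV_k\to0$, monotonicity forces $\mathbb EW_k\to0$. This proves convergence in mean square.

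Now fix $\varepsilon>0$ and $n\ge k_0$, and let $\tau\doteq\inf\{k\ge n:W_k>\varepsilon\}$. For $m\ge n$, the stopped sequence $W_{\min(\tau,m)}$ has increments $\mathbf 1_{\{\tau>m\}}(W_{m+1}-W_m)$, whose means are nonpositive by (4). Hence
$$\varepsilon\Pr(\tau\le m)\le\mathbb EW_{\min(\tau,m)}\le\mathbb EW_n.$$
Letting $m\to\infty$ gives $\Pr(\limsup_kW_k>\varepsilon)\le\mathbb EW_n/\varepsilon$. Letting $n\to\infty$ shows that this probability is zero. Thus $V_k\le W_k\to0$ almost surely. ∎

It remains to identify the limit.

**Proposition 1.** *Under Assumptions 2.2 and 3.1, the function $J(u)\doteq\|Au+b\|_{C^{-1}}^2+u^\top Bu$ has the unique minimizer*
$$u^*\doteq-(B+A^\top C^{-1}A)^{-1}A^\top C^{-1}b,$$
*and the iterates (2) satisfy $u_k\to u^*$ in mean square and almost surely.*

*Proof.* Let $H\doteq B+A^\top C^{-1}A$. The form $u^\top Hu=u^\top Bu+\|Au\|_{C^{-1}}^2$ vanishes only if $Au=Bu=0$, so $H$ is positive definite. Completing the square gives $J(u)=J(u^*)+\|u-u^*\|_H^2$, which proves the first claim.

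Set $\nu^*\doteq C^{-1}(Au^*+b)$. Then $A^\top\nu^*+Bu^*=Hu^*+A^\top C^{-1}b=0$, so $\kappa^*\doteq(\nu^*;u^*)$ solves $G\kappa^*+h=0$. Apply Lemma 2 to $\kappa_k=(\nu_k;u_k)$, with $P$ from Lemma 1. ∎

## 4. One-Stage Differential Gradient $Q$ Evaluation

Diff-GQ1 learns $u=(\hat r;w)$ as a single vector. Let $y_k\doteq(1;x_k)$ and $y_k'\doteq(1;x_k')$. Let $e_1$ be the first coordinate vector of $\mathbb R^{K+1}$, and put $I_0\doteq I-e_1e_1^\top$. For a ridge weight $\eta\ge0$, the updates are
$$
\begin{aligned}
\delta_k&\doteq R_k+(y_k'-y_k-e_1)^\top u_k,\\
\nu_{k+1}&\doteq\nu_k+\alpha_k(\delta_k-y_k^\top\nu_k)y_k,\\
u_{k+1}&\doteq u_k+\alpha_k(y_k-y_k'+e_1)y_k^\top\nu_k-\alpha_k\eta I_0u_k.
\end{aligned}\tag{5}
$$
With $Y\doteq[\mathbf 1,X]$, define
$$A\doteq\mathbb E[y_k(y_k'-y_k-e_1)^\top],\qquad b\doteq\mathbb E[R_ky_k],\qquad C\doteq\mathbb E[y_ky_k^\top]=Y^\top DY.$$
The objective is $J_{1,\eta}(u)\doteq\|Au+b\|_{C^{-1}}^2+\eta u^\top I_0u$. Equation (1) reads $Au+b=0$, so for invertible $A$ the unique TD fixed point is $u_{\mathrm{TD}}\doteq-A^{-1}b$.

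**Assumption 4.1.** $Xw$ is a constant vector only for $w=0$.

**Theorem 1** (Zhang et al., 2021, Theorem 1). *Let Assumptions 2.1, 2.2 and 4.1 hold. For every $\eta>0$, the unique minimizer of $J_{1,\eta}$ is*
$$u_\eta^*\doteq-(\eta I_0+A^\top C^{-1}A)^{-1}A^\top C^{-1}b,$$
*and the iterates (5) satisfy $u_k\to u_\eta^*$ almost surely. If $\eta=0$ and $A$ is invertible, then $u_k\to u_{\mathrm{TD}}$ almost surely.*

*Proof.* Recursion (5) is (2) with
$$\hat A_k=y_k(y_k'-y_k-e_1)^\top,\qquad\hat b_k=R_ky_k,\qquad\hat C_k=y_ky_k^\top,\qquad B=\eta I_0.$$
These coefficients are i.i.d. and take finitely many values. By Proposition 1, it suffices to check Assumption 3.1.

Assumption 4.1 gives $Y$ full column rank, so $C$ is positive definite. Suppose $Au=Bu=0$. If $\eta>0$, then $u=te_1$ for some $t$. Since $y_k$ and $y_k'$ both have first entry $1$, we have $e_1^\top Ae_1=-1$, and so $t=0$. If $\eta=0$ and $A$ is invertible, then $u=0$ at once, and the formula for $u^*$ reduces to $-A^{-1}b$. ∎

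**Convergence without Regularization.** Zhang et al. (2021) added the ridge term to guard against unbounded iterates when $A$ is singular. For $\eta=0$ and singular $A$, the matrix $G$ is singular and hence not Hurwitz. Identity (3) still holds, however, and it shows that the iterates converge in this case too.

**Proposition 2.** *Let Assumptions 2.1, 2.2 and 4.1 hold, and let $\eta=0$. Whatever the rank of $A$, the iterates $u_k$ of (5) converge almost surely to a minimizer of $J_{1,0}$, which may depend on the sample path.*

The proof is in Section A.1. Neither theorem depends on this proposition.

## 5. Two-Stage Differential Gradient $Q$ Evaluation

Diff-GQ2 eliminates $\hat r$ from the fixed point equations. Define
$$A_2\doteq X^\top(D-d_\mu d_\mu^\top)(P_\pi-I)X,\qquad b_2\doteq X^\top(D-d_\mu d_\mu^\top)r,\qquad C_2\doteq X^\top DX,$$
and $\rho(w)\doteq d_\mu^\top(r+P_\pi Xw-Xw)$. Substituting the first equation of (1) into the second shows that (1) is equivalent to
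$$\hat r=\rho(w),\qquad A_2w+b_2=0. \tag{6}$$
The objective is $J_{2,\eta}(w)\doteq\|A_2w+b_2\|_{C_2^{-1}}^2+\eta\|w\|^2$.

Each iteration draws two fresh independent samples, indexed by $i=1,2$. With $\Delta_{k,i}\doteq x_{k,i}'-x_{k,i}$ and $\rho_{k,i}(w)\doteq R_{k,i}+\Delta_{k,i}^\top w$, the updates are
$$
\begin{aligned}
\nu_{k+1}&\doteq\nu_k+\alpha_k\big(\rho_{k,1}(w_k)-\rho_{k,2}(w_k)-x_{k,1}^\top\nu_k\big)x_{k,1},\\
w_{k+1}&\doteq w_k-\alpha_k(\Delta_{k,1}-\Delta_{k,2})x_{k,1}^\top\nu_k-\alpha_k\eta w_k,\\
\hat r_{k+1}&\doteq\hat r_k+\beta_k\big(\tfrac12\rho_{k,1}(w_k)+\tfrac12\rho_{k,2}(w_k)-\hat r_k\big).
\end{aligned}\tag{7}
$$
The $w$ update displayed in the main text of Zhang et al. (2021) has the opposite sign on $\Delta_{k,2}$. We read this as a misprint, because their saddle-point objective and the mean matrix in their proof both correspond to (7).

**Assumption 5.1.** $X$ has full column rank, and $\{\beta_k\}$ satisfies the conditions of Assumption 2.2.

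**Theorem 2** (Zhang et al., 2021, Theorem 2). *Let Assumptions 2.1, 2.2 and 5.1 hold.*

*(a) For every $\eta>0$, the unique minimizer of $J_{2,\eta}$ is*
$$w_\eta^*\doteq-(\eta I+A_2^\top C_2^{-1}A_2)^{-1}A_2^\top C_2^{-1}b_2,$$
*and the iterates (7) satisfy $w_k\to w_\eta^*$ and $\hat r_k\to\rho(w_\eta^*)$ almost surely.*

*(b) If $\eta=0$ and $A_2$ is invertible, then $w_k\to w_{\mathrm{TD}}\doteq-A_2^{-1}b_2$ and $\hat r_k\to\rho(w_{\mathrm{TD}})$ almost surely.*

*(c) The limit $w_0^*\doteq\lim_{\eta\downarrow0}w_\eta^*$ exists, and $\|w_\eta^*-w_0^*\|\le\eta U_0$ for a constant $U_0$. If a TD fixed point exists, then $A_2w_0^*+b_2=0$.*

The convergence of $w_k$ is another instance of Proposition 1, and that of $\hat r_k$ follows from the scalar case of Lemma 2. Section A.2 gives the full proof.

## 6. Related Work and Discussion

The algorithms and both theorems are due to Zhang et al. (2021). Recursion (2) is the saddle-point form of Gradient TD (see Liu et al., 2015). We know of three earlier routes to almost sure convergence for such recursions.

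The first is the route of Sutton et al. (2009) and Zhang et al. (2021). A block determinant and a computation with complex eigenvectors show that $G$ is Hurwitz. Two theorems of the ODE method then give boundedness and convergence. The ODE method is still used in recent Gradient TD analyses (Na & Lee, 2026; Chen et al., 2026).

The second keeps the Hurwitz computation, obtains $P$ from Lyapunov's theorem on the equation $G^\top P+PG=-I$, and finishes with a supermartingale convergence theorem. Vidyasagar (2022) develops this approach for general stochastic approximation, and Nguyen et al. (2026, Section 2.4) treat the linear case through the Lyapunov equation. It gives the simplest proof of Theorem 1 that we can assemble from earlier results. Our Lemma 2 is an elementary version of its last step, and we claim no novelty for that lemma. The saving lies in the first two steps. Lemma 1 replaces both, so one neither studies the spectrum nor proves that a condition on the spectrum yields a norm.

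The third, due to Lee et al. (2021) for GTD2, combines the Borkar–Meyn theorem with an explicit Lyapunov function of Qu & Li (2019). That function has a cross term whose weight is tuned from eigenvalue bounds, and its drift is estimated through a Schur complement. The stability result used there concerns $B=0$ and $A$ of full rank, whereas Theorem 1 allows $A$ and $B$ to be singular together. Lemma 1 covers all these cases with no parameter to tune.

The closest precedent for Lemma 1 is Theorem 5.1 of Cherukuri et al. (2018). They add two functions that were known separately, squared distance (Arrow et al., 1958) and squared velocity (see Feijer & Paganini, 2010), and prove that the sum strictly decreases along projected saddle-point flows. In the unconstrained quadratic case their function is $\frac12\|z\|_P^2$. Their theorem is deterministic, is set in continuous time, and concerns Lagrangians affine in the multiplier, which corresponds to $B=0$. What we add is that a semidefinite $B$ costs nothing, and that the resulting quadratic form applies directly to the random iterates.

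For other treatments of Gradient TD with singular matrices, in the discounted setting, see Yu (2017) and Na & Lee (2026).

## 7. Conclusion

We proved the convergence of Diff-GQ1 and Diff-GQ2 from the identity $z^\top(I+G^\top G)Gz=-Q(z)-Q(Gz)$ and an elementary stopping argument. The proof does not need monotone stepsizes, also gives mean-square convergence of the weights, and extends to unregularized Diff-GQ1 with singular $A$. Like the original theorems, it assumes i.i.d. samples. Lemma 1 does not depend on how samples are drawn, so an extension to Markovian data would only have to replace Lemma 2.

## References

Arrow, K. J., Hurwicz, L., and Uzawa, H. *Studies in Linear and Non-Linear Programming*. Stanford University Press, 1958.

Borkar, V. S. *Stochastic Approximation: A Dynamical Systems Viewpoint*. Springer, 2009.

Borkar, V. S. and Meyn, S. P. The O.D.E. method for convergence of stochastic approximation and reinforcement learning. *SIAM Journal on Control and Optimization*, 38(2), 2000.

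Chen, X., Shen, Y., Yang, S., Li, C., Yang, G., and Wang, W. Behavior-induced mirror-prox temporal-difference learning for faster off-policy prediction. arXiv:2605.28849, 2026.

Cherukuri, A., Mallada, E., Low, S., and Cortés, J. The role of convexity in saddle-point dynamics: Lyapunov function and robustness. *IEEE Transactions on Automatic Control*, 2018. arXiv:1608.08586.

Feijer, D. and Paganini, F. Stability of primal-dual gradient dynamics and applications to network optimization. *Automatica*, 46(12), 2010.

Lee, D., Lim, H.-D., Park, J., and Choi, O. New versions of gradient temporal difference learning. arXiv:2109.04033, 2021.

Liu, B., Liu, J., Ghavamzadeh, M., Mahadevan, S., and Petrik, M. Finite-sample analysis of proximal gradient TD algorithms. In *UAI*, 2015.

Na, H. and Lee, D. R-GTD: A geometric analysis of gradient temporal-difference learning in singular regimes. arXiv:2601.20599, 2026.

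Nguyen, H. H., Nguyen, Q. D. T., Nguyen, D. A., and Maguluri, S. T. Almost sure convergence of stochastic approximation: An interplay of noise and step size. arXiv:2602.10580, 2026.

Qu, G. and Li, N. On the exponential stability of primal-dual gradient dynamics. *IEEE Control Systems Letters*, 2019. arXiv:1803.01825.

Robbins, H. and Siegmund, D. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*. Academic Press, 1971.

Sutton, R. S., Maei, H. R., Precup, D., Bhatnagar, S., Silver, D., Szepesvári, C., and Wiewiora, E. Fast gradient-descent methods for temporal-difference learning with linear function approximation. In *ICML*, 2009.

Vidyasagar, M. Convergence of stochastic approximation via martingale and converse Lyapunov methods. arXiv:2205.01303, 2022.

Ville, J. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

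Williams, D. *Probability with Martingales*. Cambridge University Press, 1991.

Yu, H. On convergence of some gradient-based temporal-differences algorithms for off-policy learning. arXiv:1712.09652, 2017.

Zhang, S., Wan, Y., Sutton, R. S., and Whiteson, S. Average-reward off-policy policy evaluation with function approximation. In *ICML*, 2021. arXiv:2101.02808.

## A. Proofs

### A.1. Proof of Proposition 2

This proof alone uses a limit theorem: a square-integrable martingale whose increments have summable second moments converges almost surely (Williams, 1991, Section 12.1).

*Proof.* Here $B=0$. Let $u^*$ be any minimizer of the least-squares objective $J_{1,0}$. Then $A^\top C^{-1}(Au^*+b)=0$, and the set of minimizers is $u^*+\ker A$. The point $\kappa^*\doteq(C^{-1}(Au^*+b);u^*)$ solves $G\kappa^*+h=0$.

Take $P=I+G^\top G$, and define $z_k,V_k,g_k,L$ as in the proof of Lemma 2. By (3),
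$$1+\mathbb EV_{k+1}\le(1+L\alpha_k^2)(1+\mathbb EV_k),$$
so $\sup_k\mathbb EV_k<\infty$. Consequently $T_k\doteq\sum_{j\ge k}\alpha_j^2\|g_j\|_P^2$ has finite mean, and $\mathbb ET_k\to0$.

Let $N\doteq\{0\}\times\ker A$, and let $\Pi$ be the Euclidean orthogonal projection onto $N^\perp$. Both $G$ and $G^\top$ vanish on $N$. Hence $G\Pi=\Pi G=G$, which also gives $\|\Pi z\|_P\le\|z\|_P$.

The sequence $(I-\Pi)z_k$ is a martingale because $(I-\Pi)G=0$. The second moments of its increments sum to at most $\mathbb ET_0$, so it converges almost surely.

The proof of Lemma 1 shows that (3) is strict outside $N$. Thus $z^\top PGz\le-c\|z\|_P^2$ on $N^\perp$ for some $c>0$. Put $V_k'\doteq\|\Pi z_k\|_P^2$ and $W_k'\doteq V_k'+\mathbb E_kT_k$. Since $\mathbb E_k\Pi g_k=G\Pi z_k$, expanding the square gives
$$\mathbb E_kW_{k+1}'\le W_k'-2c\alpha_kV_k'.$$
The two paragraphs following (4) now apply to $V_k'$ and $W_k'$, and they give $\Pi z_k\to0$ almost surely. Therefore $z_k$ converges to a point of $N$, and $u_k$ converges to a point of $u^*+\ker A$. ∎

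### A.2. Proof of Theorem 2

*Proof.* **The weights.** The first two lines of (7) are (2) with $u=w$, $B=\eta I$ and
$$\hat A_k=x_{k,1}(\Delta_{k,1}-\Delta_{k,2})^\top,\qquad\hat b_k=(R_{k,1}-R_{k,2})x_{k,1},\qquad\hat C_k=x_{k,1}x_{k,1}^\top.$$
Since the two samples are independent, the means are $A_2$, $b_2$ and $C_2$. Assumption 3.1 holds because $X$ has full column rank and either $B$ or $A_2$ is invertible. Proposition 1 gives the claims about the minimizer and about $w_k$ in (a) and (b). Write $w^*$ for the limit in either case.

**The reward rate.** Define $\tilde r_k$ by the last line of (7) with $w^*$ in place of $w_k$, starting from $\hat r_0$. Lemma 2, with $G_k=-1$, $P=1$ and stepsizes $\beta_k$, gives $\tilde r_k\to\rho(w^*)$ almost surely. The difference $\zeta_k\doteq\hat r_k-\tilde r_k$ obeys
$$\zeta_{k+1}=(1-\beta_k)\zeta_k+\beta_k\xi_k,\qquad\xi_k\doteq\tfrac12(\Delta_{k,1}+\Delta_{k,2})^\top(w_k-w^*).$$
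Fix $\varepsilon>0$ and a sample path on which $w_k\to w^*$. For all large $k$ we have $\beta_k\le1$ and $|\xi_k|\le\varepsilon$, so
$$|\zeta_{k+1}|-\varepsilon\le(1-\beta_k)(|\zeta_k|-\varepsilon).$$
Iterating and using $\sum_k\beta_k=\infty$ gives $\limsup_k|\zeta_k|\le\varepsilon$. Hence $\hat r_k\to\rho(w^*)$ almost surely, which completes (a) and (b).

**The regularization bias.** The matrix $M\doteq A_2^\top C_2^{-1}A_2$ is positive semidefinite with $\ker M=\ker A_2$. Therefore $M^2$, $M$ and $A_2^\top$ have the same range, and we can choose $v$ with $M^2v=-A_2^\top C_2^{-1}b_2$. Then
$$w_\eta^*-Mv=(\eta I+M)^{-1}M^2v-Mv=-\eta(\eta I+M)^{-1}Mv.$$
The matrix $(\eta I+M)^{-1}M$ has operator norm at most $1$. Thus $w_0^*=Mv$, and the bound in (c) holds with $U_0=\|v\|$.

Finally, if a TD fixed point exists, (6) provides $w$ with $A_2w=-b_2$. Then $Mw=M^2v=Mw_0^*$, so $w_0^*-w\in\ker A_2$ and $A_2w_0^*+b_2=0$. ∎
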